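\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Scheduling Heterogeneous Demands under Linear Slowdown:\\ An Approximation Scheme and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the timing of arrivals to a processor sharing system whose service rate falls linearly with the number of users present. Each user has an individual service demand and an ideal departure time, and the aim is to minimize the total of deviation penalties and sojourn costs. This is the heterogeneous problem raised by Ravner and Nazarathy, and a discrete form of the social optimum in the bathtub model of traffic with unequal trip lengths. We determine its approximability. Whenever the number of users is below the population at which service stops, there is a deterministic polynomial time approximation scheme. It needs no bound on the ratio of the demands, and it allows the slowest service rate to be exponentially small. The scheme rests on a structural result: the closer a good schedule comes to a jam, the fewer users need to be moved from their ideal times. We then establish two limits. The problem is strongly NP-hard, with no fully polynomial scheme, even when there are only two demand values and these are nearly equal. Further, if the number $N$ of users may exceed the jam population by any fixed fraction, then approximation within $N^{1-\xi}$ is NP-hard for every $\xi>0$.
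\end{abstract}

\section{Introduction}

Road trips, file transfers and computing jobs all take longer when they run at the same time as others, and each is usually wanted at a particular moment. A planner who chooses the starting times must therefore balance punctuality against congestion. Ravner and Nazarathy \cite{RN} isolated this tradeoff in a deterministic model. The $q$ users present are served together, each at rate
\begin{equation}\label{eq:speed}
v(q)=\beta-\alpha(q-1)=\alpha(K-q),\qquad K:=\beta/\alpha+1 .
\end{equation}
We call $K$ the \emph{jam population}. User $i$ arrives at $a_i$, departs at $d_i$ on receiving $\ell_i$ units of service, and pays $(d_i-d_i^*)^2+\gamma(d_i-a_i)$. For $N<K$ users with identical demands, \cite{RN} gives an exact algorithm that solves exponentially many quadratic programs, together with several heuristics. The corresponding game is studied in \cite{RHV}. Both papers rely on users leaving in their order of arrival. With unequal demands short jobs overtake long ones, and this case is left as an open direction in \cite{RN}.

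In transportation, unequal demands are the normal situation. There, \eqref{eq:speed} is the Greenshields relation in a bathtub model of a city, and demands are trip lengths; see \cite{Fosgerau,Jin,LG}. Arnott and Kilani \cite{AK} analyse the social optimum for identical commuters. Ameli, Lebacque, Alisoltani and Leclercq \cite{Ameli} allow general trip lengths and desired times, with speeds bounded away from zero. They prove that an optimum exists and search for it by a projected gradient method. To our knowledge, no efficient method for the heterogeneous problem has come with a guarantee relative to the global optimum. The classical theory of due date scheduling gives little reason to expect one. On a single machine, minimizing earliness and tardiness is NP-hard \cite{GTW}, and the weighted version cannot be approximated even within exponential factors unless $\mathrm{P}=\mathrm{NP}$ \cite{MS}.

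We show that the condition $N<K$, which \cite{RN} imposes to keep the rate positive, is what separates the approximable problem from the inapproximable one. For all $N<K$ and arbitrary demands, a schedule within a factor $1+\eps$ of the optimum can be found in polynomial time, for every fixed $\eps>0$. This also holds for the asymmetric linear penalties that are customary in transportation. For $N\le(1+\xi)K$, even the factor $N^{1-\xi}$ is NP-hard to achieve. Below the threshold, approximation is unavoidable: two demand values, arbitrarily close to each other, already make the problem strongly NP-hard. The hardness conjecture of \cite{RN} was stated for one demand value. Our result establishes it once a second value is allowed, and makes no assertion about a single value.

The algorithm guesses an aggregate description of the congestion and then solves a separable problem, in the spirit of the schemes for dense instances of Arora, Karger and Karpinski \cite{AKK}. The obstacle is that errors are amplified by a factor of order $N/(K-N)$, which is unbounded in our range. We overcome this by attaching to a schedule a \emph{margin} $m$, which measures roughly how many users stay out of the peak. A margin $m$ absorbs errors of order $\eps m$. Our main structural result says that some near-optimal schedule moves only $O_\eps(m)$ users from their ideal times. The effect of these users can then be described, to the required accuracy, by a bounded number of parameters.

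Section~\ref{sec:model} defines the problem and states the three theorems. Section~\ref{sec:dyn} develops the dynamics. Section~\ref{sec:sparse} proves the structural result, and Section~\ref{sec:scheme} turns it into an algorithm. Section~\ref{sec:hard} contains the hardness results, and Section~\ref{sec:concl} concludes. Three elementary proofs are placed in the appendix.

\medskip\noindent{\bf Notation:} We write $x^+=\max\{x,0\}$. For a finite union of intervals $I$, its length is $|I|$, and $I[t]:=|I\cap(-\infty,t]|$. Inputs are rational numbers in binary. Constants in $O(\cdot)$ depend only on the fixed parameters $p$ and $\Gamma$ introduced below.

\section{Model}\label{sec:model}

There are $N$ users, with demands $\ell_i>0$ and ideal departure times $d_i^*$, and $\alpha,\beta>0$. A \emph{schedule} is a pair of vectors $\mathbf a,\mathbf d$ with $a_i<d_i$ and
\begin{equation}\label{eq:dyn}
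\ell_i=\int_{a_i}^{d_i}v\big(q(t)\big)\,dt,\qquad q(t)=\#\{j: a_j\le t<d_j\}.
\end{equation}
The cost used in \cite{RN} is
\begin{equation}\label{eq:quad}
c=\sum_i\big[(d_i-d_i^*)^2+\gamma(d_i-a_i)\big],\qquad\gamma>0 .
\end{equation}
Our algorithm handles the more general cost
\begin{equation}\label{eq:gen}
c=\sum_i\Big[w_i^-\big((d_i^*-d_i)^+\big)^p+w_i^+\big((d_i-d_i^*)^+\big)^p+\gamma_i(d_i-a_i)\Big].
\end{equation}
Here the integer $p\ge1$ and the number $\Gamma\ge1$ are fixed, while $w_i^\pm\in[1,\Gamma]$, $\gamma>0$ and $\gamma_i\in[\gamma,\Gamma\gamma]$ are part of the input. The minimal cost is denoted by $\OPT$. We assume $N<K$, except in Theorem~\ref{thm:beyond} and its proof.

\begin{lemma}\label{lem:basic}
Each of the vectors $\mathbf a$ and $\mathbf d$ may be chosen freely and determines the other, which is computable in polynomial time. An optimal schedule exists.
\end{lemma}

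\begin{theorem}\label{thm:ptas}
There is a deterministic algorithm that, given $\eps\in(0,1/2)$ and any instance with $N<K$ and cost \eqref{eq:gen}, returns a schedule of cost at most $(1+\eps)\OPT$. Its running time is $(N/\eps)^{O(\eps^{-3p-1})}$ times a fixed polynomial in the input length.
\end{theorem}

\begin{theorem}\label{thm:two}
Fix $\xi>0$. Minimizing \eqref{eq:quad} is strongly NP-hard on instances with $N<K$ and only two demand values, whose ratio is at most $1+\xi$. Unless $\mathrm{P}=\mathrm{NP}$, these instances have no approximation scheme whose running time is polynomial in both the input length and $1/\eps$.
\end{theorem}

When $N\ge K$ we set $v(q)=0$ for $q\ge K$. A system that reaches this state never leaves it, so a schedule must avoid it. Serving the users one at a time is always possible.

\begin{theorem}\label{thm:beyond}
Fix $\xi\in(0,1)$. It is NP-hard to approximate the minimum of \eqref{eq:quad} within a factor $N^{1-\xi}$ on instances with $N\le(1+\xi)K$. It is NP-hard to approximate it within any constant factor on instances with $N\le K+K^{\xi}$.
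\end{theorem}

\section{Arrival Departure Dynamics}\label{sec:dyn}

Reflecting the time axis exchanges arrivals and departures and preserves \eqref{eq:dyn}, a symmetry noted in \cite{RN}. In Sections \ref{sec:dyn}--\ref{sec:scheme} we work in reflected time. User $i$ is \emph{released} at $r_i=-d_i$ and \emph{finishes} at $f_i=-a_i$. Put $r_i^*=-d_i^*$ and $x_i=r_i-r_i^*$, and call the user \emph{displaced} if $x_i\ne0$. The deviation penalty in \eqref{eq:gen} is a function $g_i(x_i)$ with $|x|^p\le g_i(x)\le\Gamma|x|^p$. We divide all rates and demands by $\alpha$, so that the rate is $K-q$, and we set $\theta=K-N>0$.

It is convenient to relax \eqref{eq:dyn}. A \emph{plan} is any list of intervals $I_i=[r_i,f_i]$ with $r_i\le f_i$, and its cost is given by \eqref{eq:gen}. For a plan, define
\[
U(t)=\#\{j:r_j>t\},\qquad X(t)=\#\{j:f_j\le t\},\qquad z(t)=Kt-\sum_jI_j[t].
\]
The \emph{clock} $z$ is the characteristic travel distance of the bathtub literature \cite{Jin}. Its slope is
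\begin{equation}\label{eq:slope}
K-q(t)=\theta+U(t)+X(t)>0 .
\end{equation}
User $i$ receives the \emph{service} $S_i=z(f_i)-z(r_i)$ and has the \emph{deficit} $(\ell_i-S_i)^+$. A plan is \emph{sufficient} if all deficits vanish, and \emph{exact} if $S_i=\ell_i$ for all $i$. The exact plans are the schedules.

\begin{lemma}\label{lem:compare}
If a plan is sufficient, then every user finishes no later in the exact plan with the same releases. In particular, the exact plan costs no more.
\end{lemma}

The following formula holds regardless of who overtakes whom.

\begin{proposition}
In every plan,
\begin{equation}\label{eq:key}
S_i=\theta|I_i|+\sum_{j}\min\big\{\,|I_i|,\ (r_j-r_i)^++(f_i-f_j)^+\big\}.
\end{equation}
\end{proposition}
\begin{proof}
We have $S_i=K|I_i|-\sum_j|I_i\cap I_j|=\theta|I_i|+\sum_j\big(|I_i|-|I_i\cap I_j|\big)$. Now substitute $|I_i\cap I_j|=\big(|I_i|-(r_j-r_i)^+-(f_i-f_j)^+\big)^+$.
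\end{proof}

We refer to the $j$th summand in \eqref{eq:key} as \emph{term $j$}. The positivity of $\theta$ has an important consequence: if finishing times are postponed in a monotone way, then nobody loses service, even though the congestion increases.

\begin{lemma}\label{lem:stretch}
Let $\phi_i\ge0$ satisfy $\phi_j\le\phi_i$ whenever $f_j<f_i$. Replacing every $f_i$ by $f_i+\phi_i$ increases $S_i$ by at least each of the two quantities
\[
\theta\phi_i+\sum_j(\phi_i-\phi_j)^+\qquad\text{and}\qquad\int_{f_i}^{f_i+\phi_i}U(t)\,dt .
\]
\end{lemma}
\begin{proof}
The differences $f_i-f_j$ and $\phi_i-\phi_j$ never have opposite signs. So the two entries of term $j$ increase by $\phi_i$ and by $(\phi_i-\phi_j)^+\le\phi_i$, which gives the first bound. If $r_j>f_i$, then term $j$ increases from $|I_i|$ to at least $|I_i|+\min\{\phi_i,r_j-f_i\}$. Summing over these $j$ gives the second bound.
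\end{proof}

Define the continuous non-increasing function
\[
H(t)=\int_t^{t+1}U(s)\,ds=\sum_j\min\{1,(r_j-t)^+\}.
\]
A plan has \emph{margin} $\mu$ if $X(T)\ge\mu$ and $H(T)\ge\mu$ at some time $T$. The unit of time in this definition is fixed in Section~\ref{sec:scaling}. Making users finish earlier preserves a margin.

\begin{lemma}\label{lem:repair}
Suppose that a plan has margin $\mu$ and all deficits at most $\phi\mu$, where $0\le\phi\le1$. Then it can be made sufficient by postponing each finishing time by at most $2\phi$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:stretch} with $\phi_i=\phi$ if $f_i\le T$, and $\phi_i=2\phi$ otherwise. As $U$ is non-increasing, a user of the first kind gains at least $\int_T^{T+\phi}U\ge\phi H(T)$. A user of the second kind gains at least $\phi X(T)$.
\end{proof}

\begin{lemma}\label{lem:round}
If every endpoint of a plan moves by at most $\rho$, then each service changes by at most $4K\rho$, and the margin decreases by at most $2N\rho$.
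\end{lemma}

The next example shows why the margin is needed.

\begin{example}
Let all $N\ge2$ users have demand $1$ and ideal release time $0$, and let $\theta=2^{-N}$. If nobody is displaced, each sojourn lasts $2^N$. If one user is released at $-1/(K-1)$, that user finishes at time $0$, and every sojourn lasts less than $1$. If this one release is late by a small amount $\rho$, all users are held up for a time $\rho(K-1)2^N$. Thus one user can decide the cost, and a small rounding error can be amplified exponentially.
\end{example}

\section{Sparse Near-Optimal Plans}\label{sec:sparse}

Throughout Sections \ref{sec:sparse} and \ref{sec:scheme}, $1/\eps$ is an integer larger than a suitable constant depending on $p$ and $\Gamma$. We aim at the ratio $1+O(\eps)$, which suffices after rescaling $\eps$.

\subsection{Scaling and Extreme Cases}\label{sec:scaling}

Comparing with the fastest and slowest rates gives $\gamma\sum_i\ell_i/K\le\OPT\le\Gamma\gamma\sum_i\ell_i/\theta$. By trying polynomially many powers of two, we may therefore assume that we know a number $B$ with $\OPT\le B\le2\OPT$. Divide times and demands by $\sigma=B/(\gamma N)$, and divide costs by $B$. The rates are unchanged. With $D=B/\sigma^p$ and $\omega_i=\gamma_i/\gamma\in[1,\Gamma]$, the cost becomes
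\begin{equation}\label{eq:norm}
c=\frac1D\sum_ig_i(x_i)+\frac1N\sum_i\omega_i|I_i|,\qquad \tfrac12\le\OPT\le1 .
\end{equation}
An additive error of $O(\eps)$ is now enough. An optimal plan has total length at most $N$, so $\sum_i\ell_i/(K-1)\le N$. Every plan of cost $\OPT+O(\eps)$ has cost at most $2$, and hence satisfies
\begin{equation}\label{eq:bounds}
\sum_i|x_i|^p\le2D,\qquad\sum_i|I_i|\le2N .
\end{equation}
We use the following observation repeatedly.
\begin{itemize}
\item[(P)] The cost of such a plan rises by $O(\eps)$ if the releases change by amounts $y_i$ with $\sum_i|y_i|^p=O(\eps^pD)$, and the increases in the lengths sum to $O(\eps N)$. Moving any $x_i$ towards zero does not raise its penalty.
\end{itemize}
Indeed, $g_i(x_i+y_i)-g_i(x_i)\le p\Gamma(|x_i|+|y_i|)^{p-1}|y_i|$, and H\"older's inequality applies.

Two extreme cases are immediate. If $K>N/\eps$, then all rates lie in $[(1-\eps)K,K]$, and $\mathbf x=\mathbf 0$ is optimal within a factor $1/(1-\eps)$. If $D>N^{p+1}/\eps$, serve the users one at a time in order of $r_i^*$, each as early as possible subject to $x_i\ge0$. All sojourns are then as short as possible and $0\le x_i\le N$, so the cost is at most $\OPT+\Gamma\eps$. From now on we assume
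\begin{equation}\label{eq:range}
K\le N/\eps,\qquad D\le N^{p+1}/\eps .
\end{equation}

\subsection{Creating a Margin}

\begin{lemma}\label{lem:margin}
Some exact plan of cost $\OPT+O(\eps)$ has margin $m_0:=\lfloor\eps^p\min\{D,N\}\rfloor$.
\end{lemma}
\begin{proof}
Assume $m_0\ge1$ and start from an optimal plan. Let $J$ consist of $m_0$ users with the latest releases, and put $T=2+\min_{j\in J}r_j$. Split the other users into the set $E$ of those with $f_i\le T$ and the remaining set $F$. Users in $F$ have $|I_i|>2$, so $|F|\le N/2$ and $|E|\ge N/2-m_0\ge N/4$.

Replace $I_j$ by $[r_j+3,f_j+5]$ for $j\in J$. Postpone $f_i$ by $\phi=8m_0/N$ for $i\in F$. The total length is now at most $N+10m_0\le2N$. We check that the new plan is sufficient.
\begin{itemize}
\item A user $j\in J$ receives at least $K(|I_j|+2)-2N\ge K|I_j|\ge\ell_j$, where $I_j$ is the old interval.
\item Users in $E$ lose nothing, since $q$ has not increased before time $T$.
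\item Let $i\in F$. In \eqref{eq:key}, each term $j\in E$ gains $\phi$, and no term $j\in F$ decreases. For $j\in J$, the quantity $(r_j-r_i)^+$ gains $3$ and $(f_i-f_j)^+$ loses at most $5$. The net change is at least $\phi N/4-2m_0=0$.
\end{itemize}
The new plan has $X(T)\ge|E|\ge m_0$. It has $H(T)\ge m_0$, since the users in $J$ are released no earlier than $T+1$. By (P) it costs $\OPT+O(\eps)$. Lemma~\ref{lem:compare} completes the proof.
\end{proof}

\subsection{Few Users Need to Move}

Put $L=5\eps^{-3p}$. The algorithm is built on the following proposition.

\begin{proposition}\label{prop:sparse}
There are an integer $m\in[1,N]$, with $\min\{D,N\}\le Lm$, and a plan of cost $\OPT+O(\eps)$ such that:
\begin{enumerate}
\item[(i)] at most $Lm$ users are displaced;
\item[(ii)] every deficit is at most $2\eps(m-1)$;
\item[(iii)] if $m\ge2$, then the plan has margin $m/2$.
\end{enumerate}
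\end{proposition}

The idea is to offer each user a small head start. Those who would thereby finish before the peak are given it, and they supply the margin. For all other users the head start is worth less than the service they still need at the peak. A much smaller displacement is then worth only an $\eps$ fraction of that service, so it can be cancelled at the price of slightly stretching time.

\begin{proof}
Take the exact plan of Lemma~\ref{lem:margin}. Unless a plan is called current or new, the symbols $r_i,f_i,x_i,z,U,X,H$ refer to this plan. Put $m_1=\max\{m_0,1\}$, so that $\min\{D,N\}\le2\eps^{-p}m_1$. If $D\ge N$, the plan already has the required properties with $m=m_1$. So assume $D<N$.

\medskip\noindent\emph{Choice of scale.} For real $n\ge m_1$, let
\[
\lambda(n)=\eps^2(D/n)^{1/p}\le2\eps .
\]
Put $u_i=U(r_i)$, and define $\tau_i(n)\le f_i$ by
\[
z\big(\tau_i(n)\big)=z(f_i)-\lambda(n)u_i .
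\]
Before time $r_i$, user $i$ and $u_i$ other users are absent, so the slope of $z$ is at least $u_i+1$. Hence
\begin{equation}\label{eq:head}
z\big(\tau_i(n)\big)-z\big(r_i-\lambda(n)\big)\ge\ell_i+\lambda(n).
\end{equation}
In particular $\tau_i(n)>r_i-\lambda(n)>r_i-1$.

Let $T_k(n)$ be the $k$th smallest of the numbers $\tau_i(n)$. It is continuous in $n$. Call an integer $k\in[m_1,N]$ \emph{good} if $H(T_k(k))\ge k$. If $m_0\ge1$, then $m_0$ is good, because the plan has margin $m_0$ and $\tau_i\le f_i$. The integer $N$ is not good, because $T_N(N)>r_i-1$ for all $i$.

If no integer is good, then $m_1=1$, and we take $m=n=1$ and $T=T_1(1)$. Otherwise let $m$ be the largest good integer. Increase $n$ from $m$ to $m+1$, keeping $T=T_m(n)$. Then, with $n=m+1$, increase $T$ to $T_{m+1}(m+1)$. Along this path $H(T)$ varies continuously from a value at least $m$ to a value below $m+1$. Stop at a point where $m\le H(T)\le m+1$.

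Write $\lambda=\lambda(n)$, $\tau_i=\tau_i(n)$ and $\eta=\eps\lambda$, and let $A$ consist of $m$ users with the smallest $\tau_i$. In both cases we have $m_1\le m\le n\le2m$, and
\[
\tau_i\le T\ \ (i\in A),\qquad f_i\ge\tau_i\ge T\ \ (i\notin A),\qquad H(T)\le2m .
\]
Moreover, $H(T)\ge m$ if $m\ge2$. We now modify the plan in four steps.

\medskip\noindent\emph{Step 1: head starts.} For $i\in A$, replace $I_i$ by $[r_i-\lambda,\tau_i]$. This adds $m$ pieces of length $\lambda$ to the intervals, so any increment of the clock falls by at most $\lambda m$. By \eqref{eq:head}, users in $A$ now have deficits at most $\lambda(m-1)$. The others have deficits at most $\lambda m\le2\eps m$.

\medskip\noindent\emph{Step 2: aligning small displacements.} For $i\notin A$, postpone the finishing time by $2\eta$. Postpone the release by $\eta-x_i$ if $|x_i|\le\eta$, and by $\eta$ otherwise. Each of these release delays lies in $[0,2\eta]$.

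Consider \eqref{eq:key} for the current plan. For $i\in A$ no term decreases, since users in $A$ finish no later than the others. For $i\notin A$, neither the length nor any of the quantities $(f_i-f_j)^+$ decreases. The quantity $(r_j-r_i)^+$ decreases by at most $2\eta$, and only if it was positive, which holds for at most $u_i$ indices $j$. So user $i\notin A$ loses at most $2\eta u_i=2\eps\lambda u_i$.

\medskip\noindent\emph{Step 3: stretching.} Let $y_i=\min\{f_i-T,3\}$ for $i\notin A$, and $y_i=0$ for $i\in A$. We claim that for $i\notin A$,
\begin{equation}\label{eq:claim}
\lambda u_i\ \le\ z(T+y_i)-z(T)\ \le\ \theta y_i+6m+\sum_j(y_i-y_j)^+ .
\end{equation}
If $y_i=f_i-T$, the first inequality follows from $T\le\tau_i$. If $y_i=3$, it follows from \eqref{eq:bounds}, which gives $z(T+3)-z(T)\ge3K-2N\ge N$. For the second inequality, integrate \eqref{eq:slope} over $[T,T+y_i]$. The integral of $U$ is at most $3H(T)\le6m$. The integral of $X$ equals $\sum_j\big(y_i-(f_j-T)^+\big)^+$, and $(f_j-T)^+\ge y_j$. This proves \eqref{eq:claim}.

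Apply Lemma~\ref{lem:stretch} to the current plan, with $\phi_i=0$ for $i\in A$ and $\phi_i=2\eps y_i+14\eps$ for $i\notin A$. These delays are ordered like the current finishing times. Nobody loses service, and by \eqref{eq:claim} each $i\notin A$ gains at least
\[
2\eps\Big(\theta y_i+\sum_j(y_i-y_j)^+\Big)+14\eps m\ \ge\ 2\eps\lambda u_i+2\eps m .
\]
This covers the losses of Steps 1 and 2. Only users in $A$ may still have a deficit, and (ii) holds.

\medskip\noindent\emph{Step 4: translation.} Translate the whole plan by $-\eta$, which changes no service. A user outside $A$ now has displacement zero if $|x_i|\le\eta$, and the original displacement otherwise. By \eqref{eq:bounds}, the number of displaced users is at most
\[
m+2D/\eta^p=m+2n\eps^{-3p}\le Lm,
\]
which is (i). The $m$ releases in $A$ have moved by $\lambda+\eta\le2\lambda$, and $m\lambda^p\le\eps^{2p}D$. No length has grown by more than $O(\eps)$. By (P), the cost is $\OPT+O(\eps)$.

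Finally, in the new plan all of $A$ has finished by time $T-\eta$. Relative to this time, only releases in $A$ have moved earlier, each by $\lambda$. The new value of $H$ at $T-\eta$ is therefore at least $H(T)-\lambda m$. This is at least $m/2$ when $m\ge2$, which is (iii).
\end{proof}

\section{The Approximation Scheme}\label{sec:scheme}

Fix $m$ and a plan as in Proposition~\ref{prop:sparse}. The cases $m=1$ and $m\ge2$ call for different searches.

\subsection{Enumeration for $m=1$}

Here the plan is sufficient and at most $L$ users are displaced. There may be no margin, so rounding must not create any deficit. Let $h_0$ be the largest power of two not exceeding $\eps\min\{1,D^{1/p}\}/N$.

\begin{lemma}\label{lem:enum}
If $m=1$, then some schedule of cost $\OPT+O(\eps)$ has at most $L$ displaced users, with $x_i\in h_0\mathbb Z$ and $|x_i|^p\le2D$ for all $i$.
\end{lemma}
\begin{proof}
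Number the users so that user 1 finishes first. Round $x_1$ down and all other $x_i$ up to multiples of $h_0$. Postpone every finishing time except $f_1$ by $Nh_0$. For user 1, no term of \eqref{eq:key} decreases. For $i\ne1$, the length increases by at least $(N-1)h_0$, term 1 increases by at least $(N-2)h_0$, and each of the $N-2$ terms $j\notin\{1,i\}$ decreases by at most $h_0$. So the plan is still sufficient. Now apply (P), Lemma~\ref{lem:compare} and \eqref{eq:bounds}.
\end{proof}

By \eqref{eq:range}, there are $(N/\eps)^{O(L)}$ such vectors $\mathbf x$.

\subsection{Forecasting the Clock for $m\ge2$}

We first pass to a grid. Put
\[
h=1/\lceil K/\eps\rceil,\qquad\delta=8\eps m,\qquad R=2D+2N+4 .
\]
Round each $r_i^*$ down to $\bar r_i\in h\mathbb Z$. In this subsection, displacements and costs are measured from $\bar r_i$ in place of $r_i^*$. Let $G_i$ be the set of points of $h\mathbb Z$ within distance $R$ of $\bar r_i$, and let $\mathcal T=\bigcup_iG_i$. By \eqref{eq:range}, $|\mathcal T|=(N/\eps)^{O(1)}$.

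Round the displacements of our plan towards zero to multiples $\bar x_i$ of $h$, and set $r_i^\circ=\bar r_i+\bar x_i$. Let $f_i^\circ$ be the first grid point not below $f_i+2h$. We call the intervals $[r_i^\circ,f_i^\circ]$ the \emph{benchmark}. Endpoints have moved by at most $3h$, and $Kh\le\eps$. By Lemma~\ref{lem:round}, the benchmark has deficits at most $\delta$ and margin $m/3$. It has at most $Lm$ displaced users and costs $\OPT+O(\eps)$. By \eqref{eq:bounds}, both $r_i^\circ$ and $f_i^\circ$ lie in $G_i$. The margin is attained at some $T\in\mathcal T$, since $T$ can be lowered to a finishing time.

A \emph{forecast} is a pair of non-decreasing functions
\[
P^+,P^-:\mathcal T\to\{0,\delta,2\delta,\dots,(2L/\eps)\delta\}.
\]
It is a guess of the congestion that the displaced users add and remove. A forecast determines a function $\hat z$ on $\mathcal T$, and intervals $I_j(r)$ for $r\in G_j$, by the following rules.
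\begin{enumerate}
\item[(a)] $I_j(r)=[r,f]$, where $f\ge r$ is the first point of $G_j$ with $\hat z(f)-\hat z(r)\ge\ell_j-3\delta$. If there is no such point, then $f=\max G_j$, and $r$ is called \emph{inadmissible} for $j$.
\item[(b)] With $\hat I_j:=I_j(\bar r_j)$,
\[
\hat z(t)=Kt-\sum_j\hat I_j[t]-P^+(t)+P^-(t).
\]
\end{enumerate}
The rules are not circular, since $\hat I_j[t]$ depends only on values of $\hat z$ before $t$. One pass through $\mathcal T$ computes $\hat z$.

A \emph{selection} is a choice of an admissible $r_j\in G_j$ for each $j$. It gives the plan $I_j=I_j(r_j)$. Define the non-decreasing functions
\[
V^+(t)=\sum_j(I_j\setminus\hat I_j)[t],\qquad V^-(t)=\sum_j(\hat I_j\setminus I_j)[t].
\]
The true clock of this plan is $z(t)=Kt-\sum_j\hat I_j[t]-V^+(t)+V^-(t)$. Call the selection \emph{consistent} if
\begin{equation}\label{eq:cons}
P^\pm(t)\le V^\pm(t)<P^\pm(t)+\delta\qquad\text{for all }t\in\mathcal T .
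\end{equation}
In that case $|z-\hat z|<\delta$ on $\mathcal T$. By rule (a), \emph{a consistent selection has all deficits at most $5\delta$.}

\begin{lemma}\label{lem:forecast}
For some forecast, the releases $r_j^\circ$ form a consistent selection, and $I_j(r_j^\circ)\subseteq[r_j^\circ,f_j^\circ]$ for all $j$.
\end{lemma}
\begin{proof}
We construct the forecast while running the rules. Pass through $\mathcal T$ in increasing order, maintaining both $\hat I_j$ and $I_j=I_j(r_j^\circ)$. On reaching $t$, the parts of these intervals before $t$ are known, and hence so are $V^\pm(t)$. Set $P^\pm(t)=\delta\lfloor V^\pm(t)/\delta\rfloor$, compute $\hat z(t)$ by (b), and use (a) to decide which intervals end at $t$. The functions $P^\pm$ are non-decreasing and satisfy \eqref{eq:cons}. Running (a) and (b) with these functions reproduces the same intervals.

Suppose that some $I_i$ has not met the inequality in (a) by time $f_i^\circ$, and choose such an $i$ with the smallest $f_i^\circ$. Before $f_i^\circ$, the intervals $I_j$ have no more users present than the benchmark has. Hence $z(f_i^\circ)-z(r_i^\circ)\ge\ell_i-\delta$, and so $\hat z(f_i^\circ)-\hat z(r_i^\circ)\ge\ell_i-3\delta$. This contradiction proves admissibility and the inclusions. In particular $\sum_j|I_j|\le2N$.

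It remains to bound the range of $P^\pm$. For $r\le f$ in $\mathcal T$ we now have
\[
K(f-r)-2N-2\delta\ \le\ \hat z(f)-\hat z(r)\ \le\ K(f-r)+2\delta .
\]
As $5\delta\le N<K$, the inequality in (a) fails when $f-r<\ell_j/K-1$ and holds when $f-r\ge\ell_j/K+2$. Since $\ell_j/K\le N$, the interval $\hat I_j$ meets it within $G_j$. Thus both $|I_j|$ and $|\hat I_j|$ lie in $[\ell_j/K-1,\ \ell_j/K+3]$.

If $\bar x_j=0$, then $I_j=\hat I_j$. Otherwise their symmetric difference has length at most $2|\bar x_j|+4\le6+2|\bar x_j|^p$. So $V^\pm\le6Lm+4D$. Also $V^+\le\sum_j|I_j|\le2N$ and $V^-\le\sum_j|\hat I_j|\le4N$. Therefore
\[
V^\pm\le6Lm+4\min\{D,N\}\le10Lm\le(2L/\eps)\delta ,
\]
and $(P^+,P^-)$ is a forecast.
\end{proof}

\begin{lemma}\label{lem:dp}
Given a forecast and $T\in\mathcal T$, one can find a cheapest consistent selection with $X(T)\ge m/3$ and $H(T)\ge m/3$, or find that none exists, in $(N/\eps)^{O(L/\eps)}$ arithmetic operations.
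\end{lemma}
\begin{proof}
As $V^\pm$ is monotone, it suffices to check \eqref{eq:cons} at the first and last point of each range on which $P^\pm$ is constant. Together with $X(T)$ and $H(T)$, this gives $O(L/\eps)$ quantities. Each is a sum over $j$ of a contribution that depends only on $r_j$. Each contribution is a multiple of $h$ in $[0,2R]$, so each partial sum takes $(N/\eps)^{O(1)}$ values. The cost is also a sum over users. Process the users in turn, and keep a cheapest partial selection for every vector of partial sums.
\end{proof}

\subsection{The Algorithm and its Complexity}

\begin{algorithm}[h]
\caption{Approximation scheme}
\textbf{Input}: an instance with $N<K$, and $\eps$\\
\textbf{Output}: a schedule
\begin{algorithmic}
\State record the two schedules for the extreme cases of Section~\ref{sec:scaling}
\For{every candidate $B$ for which \eqref{eq:range} holds}
  \State record every vector $\mathbf x$ of the form described in Lemma~\ref{lem:enum}
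  \For{$m=2,\dots,N$, every $T\in\mathcal T$ and every forecast}
    \State compute $\hat z$ and the intervals $I_j(r)$
    \State run the dynamic program of Lemma~\ref{lem:dp}
    \State if it returns $(r_j)$, record $\mathbf x=(r_j-\bar r_j)_j$
  \EndFor
\EndFor
\State compute the exact plan of each recorded $\mathbf x$, in the original units
\State \textbf{return} the cheapest one
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
There are at most $(|\mathcal T|+1)^{4L/\eps}$ forecasts, and $L/\eps=5\eps^{-3p-1}$. All numbers have polynomial length. Lemmas \ref{lem:basic} and \ref{lem:dp} give the running time.

Consider the correct $B$. The extreme cases are covered by Section~\ref{sec:scaling}, and the case $m=1$ by Lemma~\ref{lem:enum}. If $m\ge2$, take the forecast of Lemma~\ref{lem:forecast} and the time $T$ at which the benchmark attains its margin. The selection $(r_j^\circ)$ is then feasible in Lemma~\ref{lem:dp} and costs no more than the benchmark. The dynamic program thus returns a plan of cost $\OPT+O(\eps)$, with margin $m/3$ and deficits at most $5\delta=40\eps m$.

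Translate its $j$th interval by $r_j^*-\bar r_j\in[0,h)$. Measured from the true ideal times, the cost is the same as before. By Lemma~\ref{lem:round}, the deficits are now at most $42\eps m$ and the margin is $m/4$. Lemma~\ref{lem:repair}, with $\phi=168\eps$, makes the plan sufficient at an extra cost of $O(\eps)$. By Lemma~\ref{lem:compare}, the exact plan of the recorded vector costs $\OPT+O(\eps)$. Since $\OPT\ge1/2$, this is $(1+O(\eps))\OPT$.
\end{proof}

\section{Hardness}\label{sec:hard}

We return to the original time axis and to the cost \eqref{eq:quad}. Symbols introduced in this section are local to their subsection.

\subsection{Two Demand Values}

We reduce from unweighted \textsc{Max-Cut}, which is NP-hard \cite{GJS}. Let the graph have vertex set $V$ and edges $1,\dots,k$, and let $\mathrm{mc}$ be the size of a maximum cut. The two demand values will correspond to the two directions of a grid. When two users arrive just as two others leave, they can take over from them in either order, and this acts as a switch. Related switching ideas underlie the hardness of circular arc colouring \cite{GJMP} and of Eulerian routing in grids \cite{Marx}. The construction below does not use those results.

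\paragraph{A switching network.}
The network consists of unit arcs of $\mathbb Z^2$, directed upwards or to the right. Fix an integer $M\ge\max\{|V|(k+3),1/\xi\}$.

For each $v\in V$, build a block of $k+2$ adjacent columns, starting at height $-1$ and labelled $0,k+1,k,\dots,1$ from left to right. Column $0$ turns right at height $0$, crosses the other columns, and ends one unit after the last of them. The other columns go up to height $1$. The blocks are placed side by side, each using $k+3$ abscissae, starting from abscissa $0$.

Column $j$ of block $v$ is \emph{active} if edge $j$ is incident with $v$. Number the $2k$ active columns from left to right. Extend the $i$th of them up to height $i+1$, and then to the right as far as abscissa $M$. We call this horizontal part \emph{row $i$}. It crosses every later active column.

Every node is a source with one arc, a sink with one arc, or \emph{balanced}, meaning that it has equally many entering and leaving arcs. A \emph{routing} is a partition of the arcs into directed paths from sources to sinks. Equivalently, it pairs the entering with the leaving arcs at each crossing. In a routing, every path $P$ and all its arcs carry the label $y_P$ of the column in which $P$ starts.

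\begin{lemma}\label{lem:network}
One can compute integer arc weights $w_e$ of polynomial magnitude such that the maximum over routings of $\mathrm{val}:=\sum_Py_P\sum_{e\in P}w_e$ equals $\mathrm{mc}$.
\end{lemma}
\begin{proof}
In block $v$, let $\chi_j$ and $y_{v,j}$ be the labels on the horizontal and vertical arcs that leave column $j$ at height $0$. Then $\chi_{k+1}\in\{0,k+1\}$, and $\{\chi_j,y_{v,j}\}=\{\chi_{j+1},j\}$ for $1\le j\le k$. Put
\[
\pi_v=\sum_{j=1}^k\big((k+1)\chi_j-j\chi_{k+1}\big).
\]
If $\chi_{k+1}=0$, then $\pi_v\ge0$, with equality only when all $\chi_j=0$. In that case $y_{v,j}=j$. If $\chi_{k+1}=k+1$, then $\chi_j\ge j$ by downward induction. Again $\pi_v\ge0$, with equality only when $\chi_j=j$ for all $j$, and in that case $y_{v,j}=j+1$. So $\pi_v=0$ forces $y_{v,j}=j+s_v$ for all $1\le j\le k$, with one bit $s_v\in\{0,1\}$. Both values of the bit are attainable.

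Let $o_i$ be the label on the last arc of row $i$. Row 1 can take the path of any active column, while the other paths continue upwards. By induction, $(o_1,\dots,o_{2k})$ can be any rearrangement of the active labels $y_{v,j}$. Choose the weights so that
\[
\mathrm{val}=\sum_{i=1}^{2k}2i\,o_i-\sum_{(v,j)\text{ active}}(4j-1)\,y_{v,j}-2k(2k+1)(k+1)\sum_v\pi_v .
\]
If some $\pi_v\ge1$, then $\mathrm{val}\le0$. Otherwise the best arrangement of the $o_i$ is non-decreasing, and it may put the two labels of edge $j=\{v,v'\}$ in positions $2j-1$ and $2j$. Their total contribution is then $|y_{v,j}-y_{v',j}|=|s_v-s_{v'}|$. Summing over $j$ gives the size of the cut defined by the bits.
\end{proof}

\paragraph{A piecewise quadratic function.}
Let $n_0$ be the number of arcs so far, and set
\[
\Lambda=4(k+1)^2n_0,\qquad W=\Big(\Lambda\sum_e|w_e|+(k+1)n_0\Big)^2 .
\]
Extend each column downwards by $W$ arcs. On these new arcs let $b_e$ be the label of the column, and on the old arcs let $b_e=\Lambda w_e$. Let $N$ be the total number of arcs, and put $\kappa=2\sum_e|b_e|$. For $\mathbf x\in\mathbb R^N$ and a node $u$, define
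\[
\Delta_u(s)=\#\{e\text{ leaving }u:x_e\le s\}-\#\{e\text{ entering }u:x_e\le s\},
\]
and let
\[
\Psi(\mathbf x)=\sum_e(x_e^2-2b_ex_e)+\kappa\sum_{u\text{ balanced}}\int\Delta_u(s)^2\,ds .
\]

\begin{lemma}\label{lem:psi}
The function $\Psi$ has a minimizer with all $|x_e|\le\kappa$. For a computable constant $C_0$, we have $|\min\Psi-C_0+2\Lambda\,\mathrm{mc}|\le\Lambda/4$.
\end{lemma}
\begin{proof}
For a path $P$, write $b(P)=\sum_{e\in P}b_e$, and let $|P|$ be its number of arcs. Given a routing, set $x_e=b(P)/|P|$ on each path. Then $\Delta_u\equiv0$ at balanced nodes, and $\Psi=-\sum_Pb(P)^2/|P|$.

Conversely, given $\mathbf x$, pair the entering and leaving arcs at each balanced node in increasing order of $x_e$. This defines a routing. Since $\Delta_u$ is integer valued, $\int\Delta_u^2\ge\int|\Delta_u|$, and the latter is the sum of $|x_e-x_{e'}|$ over the pairs at $u$. For a path $P$, let $\bar x$ be the mean of $\mathbf x$ along $P$ and $\rho$ its total variation. Then $|x_e-\bar x|\le\rho$ on $P$, so
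\[
\sum_{e\in P}(x_e^2-2b_ex_e)+\kappa\rho\ \ge\ |P|\bar x^2-2b(P)\bar x\ \ge\ -b(P)^2/|P| .
\]
Hence $\min\Psi=-\max\sum_Pb(P)^2/|P|$, with the maximum taken over routings. The minimizer found above has $|x_e|\le\kappa$.

Suppose that $P$ has $n_P$ old arcs, of total weight $w(P)$. Then $b(P)=Wy_P+\Lambda w(P)$ and $|P|=W+n_P$, so
\[
\frac{b(P)^2}{|P|}=Wy_P^2+2\Lambda y_Pw(P)-y_P^2n_P+\frac{(\Lambda w(P)-y_Pn_P)^2}{W+n_P}.
\]
Sum over the paths of a routing. The first terms give a constant $-C_0$, and the second terms give $2\Lambda\,\mathrm{val}$. The third terms give a number in $[-\Lambda/4,0]$, and the last terms a number in $[0,1]$. Now apply Lemma~\ref{lem:network}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $Z=12\kappa N$. Give the node $u=(i,j)$ the time $t_u=Z\big(Mi+(M+1)j\big)$. Since $0\le i\le M$, different nodes get different multiples of $Z$. Create one user for each arc $e=(u,u')$, with demand
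\[
\ell_e=t_{u'}-t_u\in\{ZM,\ Z(M+1)\}.
\]
The ratio of the two values is at most $1+\xi$. Write the departure time of this user as $d_e=t_{u'}+x_e$. Let $q_{\mathbf x}(t)$ count the intervals $[d_e-\ell_e,d_e)$ that contain $t$.

Put $\nu(u)=q_{\mathbf 0}(t_u-)+q_{\mathbf 0}(t_u+)$ and $\mu_e=\nu(u')-\nu(u)$, so that $|\mu_e|\le2N$. Suppose that all $|x_e|<Z/2$. Then $q_{\mathbf x}(t_u+s)=q_{\mathbf 0}(t_u-)+\Delta_u(s)$ for $|s|<Z/2$, and $q_{\mathbf x}=q_{\mathbf 0}$ outside these windows. At a source or a sink a single step of the function has moved. At a balanced node, $\int\Delta_u$ is the sum of the entering $x_e$ minus the sum of the leaving $x_e$. Expanding the square gives
\begin{equation}\label{eq:expand}
\int q_{\mathbf x}^2=\int q_{\mathbf 0}^2+\sum_e\mu_ex_e+\sum_{u\text{ balanced}}\int\Delta_u^2 .
\end{equation}
Choose the ideal times $d_e^*=t_{u'}+b_e+\kappa\mu_e/2$, and define
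\[
\Phi(\mathbf x)=\sum_e(d_e-d_e^*)^2+\kappa\int q_{\mathbf x}^2 .
\]
By \eqref{eq:expand}, $\Phi-\Psi$ equals a computable constant on the box where all $|x_e|<Z/2$.

The function $\Phi$ is continuous and coercive, and its second term is $4\kappa N$-Lipschitz in each coordinate. At a minimizer, resetting $d_e$ to $d_e^*$ cannot help, so $|d_e-d_e^*|\le4\kappa N$. This gives $|x_e|<6\kappa N=Z/2$. Both functions therefore attain their minima in the box, and $\min\Phi-\min\Psi$ is the same constant.

Finally, put $\ell=\sum_e\ell_e$ and
\[
\alpha=\frac1{4\kappa N^2\ell},\qquad\beta=1-\alpha,\qquad\gamma=\frac\kappa\alpha .
\]
Then $v(q)=1-\alpha q$ and $K=1/\alpha>N$. By Lemma~\ref{lem:basic}, every $\mathbf x$ defines a schedule. Summing \eqref{eq:dyn} over users gives $\ell=\int q-\alpha\int q^2$, and $\int q$ is the total sojourn time. So the cost of this schedule is
\[
\gamma\ell+\sum_e(d_e-d_e^*)^2+\kappa\int q^2 .
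\]
The sojourn of user $e$ lies in $[\ell_e,(1+2\alpha N)\ell_e]$. Hence $q\ge q_{\mathbf x}$ and $\int(q-q_{\mathbf x})\le2\alpha N\ell$, which gives
\[
0\le\kappa\int(q^2-q_{\mathbf x}^2)\le4\kappa\alpha N^2\ell=1 .
\]
With Lemma~\ref{lem:psi}, we conclude that for a computable constant $C_1$,
\[
|\OPT-C_1+2\Lambda\,\mathrm{mc}|\le\Lambda/4+1\le\Lambda/2 .
\]
So any estimate of $\OPT$ within $\Lambda/4$ determines $\mathrm{mc}$. All data are ratios of polynomially bounded integers, which proves strong NP-hardness. As $\OPT$ is also polynomially bounded, a fully polynomial scheme would provide such an estimate.
\end{proof}

\begin{remark}
These instances have $N$ much smaller than $K$, but this is not essential. Adding users of demand $ZM$, with remote and well separated ideal times, raises $N$ to any integer below $K$. By Lemma~\ref{lem:compare}, each added user raises $\OPT$ by exactly $\gamma ZM/\beta$.
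\end{remark}

\subsection{Beyond the Jam Population}

Once $N$ exceeds $K$, long-lived users can fill all but one of the available places, so that the others face a single machine. We combine this observation with a familiar device, the use of many tiny jobs as barriers; compare \cite{KTW} and the gap reductions of \cite{MS}.

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
We reduce from \textsc{Bin Packing} with numbers in unary, which is NP-complete \cite{GJ}. The question is whether items of positive integer sizes $s_1,\dots,s_k$ fit into $b$ bins of integer capacity $C$. Let $W\ge1$ and $K\ge3$ be integers, to be chosen below. Take $\alpha=1$ and $\beta=K-1$, and put $\Theta=4(bC+2W+\sum_is_i)$. The users are as follows.
\begin{itemize}
\item For each of the $b+3$ points $-W,\,0,\,C,\,2C,\dots,bC,\,bC+W$, there are $W$ \emph{markers} with that ideal time and with demand $1/((b+3)W^2)$.
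\item There are two \emph{blockers} of demand $W$, with ideal times $0$ and $bC+W$.
\item There are $k$ \emph{items}, with demands $s_i$ and ideal time $0$.
\item There are $K-2$ \emph{background} users, with demand $3K\Theta$ and ideal time $\Theta$.
\end{itemize}
The first three groups form the \emph{foreground}, which has $n=(b+3)W+k+2$ users. Set $\gamma=1/\sum_i\ell_i$. In any schedule the rate is at least $1$ while users are present, so the total sojourn cost is at most $1$.

Suppose that a packing exists. Place the blockers on $[-W,0]$ and $[bC,bC+W]$, and place the items of bin $j$ one after another in $[(j-1)C,jC]$. Insert the markers one after another at their points, which delays everything by at most $1/W$. Let the background users arrive together, at the time that makes them depart at $\Theta$. They are present throughout, so each foreground user is served at rate $1$. This is a schedule of cost at most
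\[
Y:=b+6+k(bC+1)^2 .
\]

Conversely, suppose that a schedule costs less than $W/16$. Then every deviation is below $\sqrt W/4$. Background users stay for at least $3\Theta$, so they are all present throughout $[-\Theta/2,\Theta/2]$. This interval contains every foreground sojourn. Foreground users are therefore served at rate $1$, and no two of them overlap.

For each of the $b+3$ points, some marker departs at distance less than $1/4$ from it. These departure times are not interior to any foreground sojourn, and they delimit $b+2$ gaps. The blockers contain the times $-W/2$ and $bC+W/2$, so they lie in the first and last gaps. Each leaves less than $1/2$ of its gap free. Every item departs within $\sqrt W/4$ of $0$, so it lies in one of the gaps, necessarily one of the $b$ middle ones. These have length less than $C+1/2$. Since the sizes are integers, we obtain a packing.

It is thus NP-hard to distinguish $\OPT\le Y$ from $\OPT\ge W/16$, for any polynomially bounded $W>16Y$. With $K=\lceil n/\xi\rceil$ we have $N=K-2+n\le(1+\xi)K$, and $N$ is at most a multiple of $(b+k)W$ depending only on $\xi$. A polynomially large $W$ then gives $W/(16Y)>N^{1-\xi}$. With $K=n^{\lceil1/\xi\rceil}$ we have $N\le K+K^\xi$, and $W/(16Y)$ can be made larger than any constant.
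\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For arbitrary demands, the scheduling problem with linear slowdown has an approximation scheme throughout the range $N<K$. Unless $\mathrm{P}=\mathrm{NP}$, the scheme cannot be made fully polynomial, even for two nearly equal demands, and no constant factor is achievable when $N$ may exceed $K$ by $K^\xi$. The change at $N=K$ is visible in \eqref{eq:key}. Below the threshold every coefficient in that formula is positive, so a monotone postponement of finishing times can repair a plan without harming anyone.

The exponent in Theorem~\ref{thm:ptas} is large, and we do not propose the algorithm for practical use as it stands. It is open whether the running time can be reduced to a function of $\eps$ times a fixed polynomial. Proposition~\ref{prop:sparse} does suggest a direction for heuristics: close to a jam, one should search over a small set of displaced users and leave the rest at their ideal times.

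Our guarantee concerns the total cost, including the unavoidable free flow sojourn cost. It also uses the bound $\Gamma$ on the ratios of the weights. We do not know what happens with unrestricted weights, or in the window where $N-K$ is non-negative but smaller than every power of $K$. Finally, \eqref{eq:key} is specific to linear slowdown. It would be valuable to know which other speed laws have a similar threshold.

\appendix
\section{Proofs}

\noindent{\bf Proof of Lemma~\ref{lem:basic}:}
Given $\mathbf a$, follow the system from one event to the next. Between events the rate is constant and positive, so the next departure is determined by the smallest residual demand. There are at most $2N$ events. Each multiplies a common denominator of all times and residuals by an integer of polynomial length. This gives existence, uniqueness and the running time. Reflecting time gives the same statements when $\mathbf d$ is prescribed.

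For a fixed weak order of the $2N$ times, the equations \eqref{eq:dyn} are linear. The set of schedules is thus a finite union of closed polyhedra. On this set the cost is continuous and has bounded sublevel sets, so it attains its minimum. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:compare}:}
Let $f_j'$ be the finishing times of the sufficient plan, and $f_j$ those of the exact plan. Suppose that $f_i>f_i'$ for some $i$, and choose such an $i$ with the smallest $f_i'$. At any time $t<f_i'$, a user with $f_j'\le t$ also has $f_j\le t$. So before $f_i'$ the exact plan has no more users present than the sufficient one. User $i$ has therefore received at least $\ell_i$ by time $f_i'$ in the exact plan. Since the rate is positive, this contradicts $f_i>f_i'$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:round}:}
The function $q$ changes by at most $2N\rho$ in $L^1$. Moving the two endpoints of $I_i$ changes the integral of $K-q$ over it by at most $2K\rho$. Together these change $S_i$ by at most $4K\rho$. If the old margin is attained at $T$, evaluate the new plan at $T+\rho$. The value of $X$ does not decrease, and each of the $N$ summands of $H$ decreases by at most $2\rho$. \qed

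\end{document}
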